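\documentclass{article}

\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newenvironment{pf}{\emph{Proof:}}{\hfill Q.E.D.\par\medskip}
\newenvironment{pfclaim}{\emph{Proof of Claim:}}{\hfill{\footnotesize\textsc{q.e.d.}}\par\medskip}

\newcommand{\ALC}{\mathcal{ALC}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\KB}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\sub}{\mathrm{sub}}
\newcommand{\ax}[1]{\langle #1\rangle}
\newcommand{\impf}{\Rightarrow}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{On the Failure of Acyclic TBox Elimination in Fuzzy $\ALC$ over some Left-Continuous T-Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

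\begin{abstract}
In crisp Description Logics an acyclic TBox can be expanded away, so it does not affect decidability. Bobillo, Bou and Straccia proved that this remains true for $\ALC$ under \L ukasiewicz semantics, even if the inclusions carry degrees. We show that their result does not extend to all left-continuous t-norms. We construct such a t-norm, computable in polynomial time on the rationals, for which satisfiability in fuzzy $\ALC$ (without an implication constructor) is decidable for acyclic knowledge bases whose inclusions have degree~$1$, and undecidable when other degrees are allowed. This holds for arbitrary, witnessed and finite models alike. Infinite models are not the cause: for every left-continuous t-norm, an acyclic knowledge base with a witnessed model has a model of at most factorial size. Under \L ukasiewicz semantics this bound is optimal up to a factor $1+o(1)$ in the exponent.
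\end{abstract}

\section{Introduction}

Description Logics (DLs) separate the facts about individuals, kept in an ABox, from the terminology, kept in a TBox. The simplest TBoxes are the acyclic ones, which introduce each concept name in terms of earlier names. In the crisp case they are abbreviations and can be removed by expansion~\cite{Nebel}. They may raise the complexity of reasoning, for instance from \textsc{PSpace} to \textsc{NExpTime}~\cite{Lutz}, but they do not destroy decidability.

Fuzzy DLs interpret concepts and roles in $[0,1]$, with connectives derived from a t-norm, and allow an inclusion to hold to a degree. General TBoxes behave badly in these logics. Bobillo, Bou and Straccia~\cite{BBS} showed that they make the Finite Model Property (FMP) fail for $\ALC$ under the \L ukasiewicz and Product t-norms. Undecidability results followed~\cite{BP,CS,BaBP}, and there is now a nearly complete classification for continuous t-norms~\cite{BDP}. The G\"odel t-norm, that is, the minimum, remains decidable over witnessed models~\cite{BDPGodel}.

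These undecidability proofs all use TBoxes that are not acyclic, and acyclicity is the remedy proposed in~\cite{BBS}. An acyclic TBox is called \emph{unfoldable} when all its inclusions have degree~$1$. For \L ukasiewicz semantics, \cite[Lemma~4.1]{BBS} converts every acyclic knowledge base (KB) into an equisatisfiable unfoldable one, and \cite[Theorem~4.4]{BBS} deduces that acyclic KBs have the FMP and are decidable. The conversion rests on McNaughton's theorem, so it says nothing about other t-norms. Accordingly, it is left there as a conjecture that the reasoning procedure of~\cite{BS09}, which is meant for left-continuous t-norms with an involutive negation, is correct on acyclic KBs outside the \L ukasiewicz case.

In this paper we examine which of these results survive for left-continuous t-norms. The FMP does, relative to witnessed models (Theorem~\ref{thm:fmp}). The conversion and the decidability do not. Our main result (Theorem~\ref{thm:main}) is that
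\begin{quote}
there is a left-continuous t-norm for which satisfiability of unfoldable KBs is decidable and satisfiability of acyclic KBs is undecidable.
\end{quote}
The t-norm is computable in polynomial time on the rationals and equals the minimum outside an arbitrarily small square. It is built for the purpose, and it is not continuous. As in~\cite{BBS}, the concept language has no implication constructor. We know of no earlier example of a decidable DL that is made undecidable by acyclic TBoxes.

It is easy to hide an undecidable set in a t-norm. The difficulty is to hide it from every unfoldable KB, since these can use arbitrary rational degrees in the ABox and can reach the residuum through value restrictions. We place the information on the cycles of a graph. A chain of graded inclusions can carry a truth value around a cycle and compare the result with the original. A value restriction can also move a value one step, but it destroys the values stored in distant parts of the graph. As a result, each element of a model of an unfoldable KB only depends on a subtree of the graph, and on a tree the information can be erased by a change of coordinates.

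Section~\ref{sec:logic} fixes the logics. Section~\ref{sec:finite} deals with finite models and their size. Section~\ref{sec:main} contains the counterexample, and Section~\ref{sec:discussion} explains what it means for the conjecture.

\section{Fuzzy $\ALC$ over a Left-Continuous T-Norm}
\label{sec:logic}

A \emph{t-norm} is a commutative, associative and non-decreasing operation $\otimes$ on $[0,1]$ with unit~$1$. If it is left-continuous, it has a \emph{residuum} $\impf$, characterized by
\[
r\otimes w\leq z \quad\text{iff}\quad w\leq (r\impf z).
\]
Its dual t-conorm is $p\oplus q=1-((1-p)\otimes(1-q))$.

\paragraph{\textsc{Syntax}}
Concepts are formed from concept names $A$ and role names $R$ by the rule
\[
C,D\ \to\ \top\mid\bot\mid A\mid C\sqcap D\mid C\sqcup D\mid\neg C\mid{\sim}C\mid\forall R.C\mid\exists R.C .
\]
We include both the involutive negation $\neg$, used in~\cite{BS09}, and the residual negation $\sim$, used in the Product and G\"odel families. Our decidability results allow both, and our undecidability result uses neither.

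A KB $\KB$ consists of an ABox and a TBox $\T$. The \emph{ABox} is a finite set of assertions $\ax{a:C\geq\alpha}$, $\ax{a:C\leq\alpha}$ and $\ax{(a,b):R\geq\alpha}$, where $a,b$ are individual names. We write $\ax{a:C=\alpha}$ for the first two together, and we assume without loss of generality that the ABox is not empty. The \emph{TBox} is a finite set of axioms $\ax{C\sqsubseteq D\geq\alpha}$ and $C\equiv D$. All degrees $\alpha$ are rationals in $[0,1]$, written in binary.

Let $\sub(\KB)$ be the set of subconcepts occurring in $\KB$. Suppose that the left-hand sides of the TBox axioms are pairwise distinct concept names. We say that a complex concept \emph{depends} on its immediate subconcepts and that a name depends on the right-hand side of its axiom, and we close this relation under transitivity. Such a KB is \emph{acyclic} if no concept depends on itself. It is \emph{unfoldable} if moreover every inclusion has degree~$1$.

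\paragraph{\textsc{Semantics}}
An interpretation $\I$ has a nonempty domain $\Delta^\I$, elements $a^\I\in\Delta^\I$, and functions $A^\I\colon\Delta^\I\to[0,1]$ and $R^\I\colon\Delta^\I\times\Delta^\I\to[0,1]$. The constructors $\top,\bot,\sqcap,\sqcup,\neg,\sim$ are evaluated pointwise by $1$, $0$, $\otimes$, $\oplus$, $z\mapsto 1-z$ and $z\mapsto(z\impf0)$. The \emph{quantified} concepts are evaluated by
\begin{align*}
(\exists R.C)^\I(d)&=\sup_{d'}\,\bigl(R^\I(d,d')\otimes C^\I(d')\bigr),\\
(\forall R.C)^\I(d)&=\inf_{d'}\,\bigl(R^\I(d,d')\impf C^\I(d')\bigr).
\end{align*}
An assertion holds if $C^\I(a^\I)$, or $R^\I(a^\I,b^\I)$, obeys the stated bound. The axiom $\ax{C\sqsubseteq D\geq\alpha}$ holds if $(C^\I(d)\impf D^\I(d))\geq\alpha$ for all $d$, or equivalently if
\[
C^\I(d)\leq(\alpha\impf D^\I(d))\quad\text{for all }d.
\]
The axiom $C\equiv D$ holds if $C^\I=D^\I$. A \emph{model} of $\KB$ satisfies all its assertions and axioms, and $\KB$ is \emph{(finitely) satisfiable} if it has a (finite) model.

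An interpretation is \emph{witnessed} if the suprema and infima defining the quantified concepts are all attained. In~\cite{BBS} the infima $\inf_d(C^\I(d)\impf D^\I(d))$ must be attained too. Finite interpretations meet both requirements, so by Theorem~\ref{thm:fmp} the difference is immaterial for satisfiability of acyclic KBs.

\section{Finite Models of Acyclic Knowledge Bases}
\label{sec:finite}

We begin with the positive results, which the counterexample will need. The proof adapts H\'ajek's construction of a finite tree of witnesses~\cite{Hajek}, and it avoids eliminating the TBox. We call $\otimes$ \emph{semialgebraic} if its graph is definable without parameters in the ordered field of real numbers.

\begin{theorem}
\label{thm:fmp}
Let $\otimes$ be a left-continuous t-norm.
\begin{enumerate}
\item Let $\KB$ be an acyclic KB with $m$ individual names and $n$ quantified subconcepts. If $\KB$ has a witnessed model, then it has a model with at most $3m\cdot n!$ elements.
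\item If $\otimes$ is semialgebraic, then satisfiability and finite satisfiability of acyclic KBs are decidable, uniformly in a formula defining $\otimes$.
\end{enumerate}
\end{theorem}

\begin{pf}
List the quantified subconcepts as $Q_1,\dots,Q_n$, so that $Q_i$ depends on $Q_j$ only if $j<i$. The \emph{level} of $C\in\sub(\KB)$ is the largest $i$ such that $C$ equals or depends on $Q_i$, and is $0$ if there is none. Let $\sub_k$ be the set of concepts of level at most $k$, and let $\T_k$ be the set of axioms whose left-hand side is in $\sub_k$.

Every model of $\T_k$ can be \emph{repaired} into a model of $\T$ with the same domain and the same values on $\sub_k$. To do so, go through the names $A$ of level greater than $k$ in order of dependence. Reinterpret $A$ as $C$ if its axiom is $A\equiv C$, and as the constant $0$ if its axiom is an inclusion.

Call $t\colon\sub_k\to[0,1]$ \emph{coherent} if it respects the propositional constructors and satisfies the equations and inequalities imposed on a single element by $\T_k$. Let $r\in[0,1]$, and let $t'$ be a map defined at least on $\sub_{k-1}$. The pair $(r,t')$ \emph{contributes} $r\otimes t'(C)$ to $\exists R.C$, and $r\impf t'(C)$ to $\forall R.C$. It is \emph{$R$-admissible} for $t$ if it contributes at most $t(\exists R.C)$ to each $\exists R.C\in\sub_k$, and at least $t(\forall R.C)$ to each $\forall R.C\in\sub_k$.

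We define sets $S_k$ and $W_k$ of coherent maps on $\sub_k$. For $k=0$ both contain all coherent maps. For $k>0$:
\begin{itemize}
\item $t\in S_k$ if for all $i\leq k$ and $\varepsilon>0$ there is a pair $(r,t')$ with $t'\in S_{k-1}$ which is admissible for $t$ and the role of $Q_i$, and whose contribution to $Q_i$ is within $\varepsilon$ of $t(Q_i)$;
\item $t\in W_k$ if for all $i\leq k$ there is such an admissible pair with $t'\in W_{k-1}$ whose contribution to $Q_i$ is exactly $t(Q_i)$.
\end{itemize}
By induction on $k$, the values of $\sub_k$ at any element of a model of $\T$ form a member of $S_k$. They form a member of $W_k$ if the model is witnessed.

\begin{claim}
Every $t\in S_k$ is realized at an element of a model of $\T$. Every $t\in W_k$ is realized in a model of $\T$ with at most $s_k$ elements, where $s_0=1$ and $s_k=1+ks_{k-1}$.
\end{claim}

\begin{pfclaim}
We use induction on $k$. For $t\in W_k$ choose one pair $(r,t')$ for each $i\leq k$. For $t\in S_k$ choose one for each $i\leq k$ and each $\varepsilon=1,\frac12,\frac13,\dots$. (For $k=0$ nothing is chosen.) Take the disjoint union of models realizing the chosen maps $t'$. Add a root, at which the names in $\sub_k$ have the values given by $t$. For each chosen pair, link the root to the element realizing $t'$ by the role of $Q_i$ with degree $r$. All other new role degrees are $0$.

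Since $0\otimes z=0$ and $(0\impf z)=1$, the old elements keep their values. At the root, each $Q_i$ with $i\leq k$ has value $t(Q_i)$. By coherence the root realizes $t$, and we have a model of $\T_k$. It remains to repair it.
\end{pfclaim}

Call a family $(t_a)$ of maps on $\sub_n$, indexed by the individual names of $\KB$, \emph{suitable} if it obeys the concept assertions and $(\alpha,t_b)$ is $R$-admissible for $t_a$ whenever $\ax{(a,b):R\geq\alpha}$ is asserted. By monotonicity, a model of $\KB$ yields a suitable family in $S_n$, and a witnessed model yields one in $W_n$.

Conversely, given a suitable family, take the disjoint union of the models built in the claim and interpret each $a$ as the corresponding root. Give $R(a,b)$ the largest degree asserted for it, if there is one. By admissibility and induction on concepts, these edges change no value of a concept in $\sub(\KB)$. So we obtain a model of $\KB$.

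The first item follows, since $s_n=\sum_{j\leq n}n!/j!<3\cdot n!$. If $\otimes$ is semialgebraic, then its residuum is definable too. The existence of a suitable family in $S_n$, or in $W_n$, is then a first-order sentence about the real field that can be computed from $\KB$. Such sentences are decidable~\cite{Tarski}.
\end{pf}

The factorial bound cannot be improved much, even in the setting of~\cite[Theorem~4.4]{BBS}. The next proof borrows from~\cite{BBS} the device of equating $\forall R.U$ with $\exists R.U$.

\begin{proposition}[\L ukasiewicz Case]
\label{prop:size}
For every large $n$ there is a satisfiable unfoldable KB of size polynomial in $n$, with one individual name and $n$ quantified subconcepts, whose models all have at least $(n!)^{1-o(1)}$ elements.
\end{proposition}

\begin{pf}
Here $p\otimes q=\max\{p+q-1,0\}$. Put $c=\lfloor n/\log n\rfloor$ and $h=n-c-2$. For $0\leq i,j<c$ take the axioms
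\[
F_{0,i}\equiv\bot,\qquad F_{j+1,i}\equiv(F_{j,i}\sqcup V)\sqcap F_{j,i-1},
\]
where $F_{j,-1}$ stands for $\top$. If $V$ has value $v$, then $F_{j,i}$ has value $jv-i$ truncated to $[0,1]$. This standard fact (cf.~\cite[Section~3.1]{CDM}) follows by induction on $j$, distinguishing whether $jv-i$ is below $-1$, in $[-1,0)$, or non-negative.

Write $C\leftrightarrow D$ for $(\neg C\sqcup D)\sqcap(\neg D\sqcup C)$, which has value $1$ exactly when $C$ and $D$ have equal values. Let $P$ be the conjunction of $V\leftrightarrow\forall R.U$, $V\leftrightarrow\exists R.U$ and the concepts $\exists R.(U\leftrightarrow F_{c,i})$ for $0\leq i<c$. Add
\[
G_0\equiv\top,\qquad G_{k+1}\equiv P\sqcap\forall R.G_k\quad(0\leq k<h),
\]
and the assertions $\ax{a:G_h\geq1}$ and $\ax{a:V=\frac12}$. There are $c+h+2=n$ quantified subconcepts.

Consider an element of a finite model at which $G_{k+1}$ has value $1$ and $V$ has a value $v\in(0,1)$. For each $i<c$ it has an $R$-successor of degree $1$ at which $U$ and $F_{c,i}$ agree. At that successor $G_k$ has value $1$ and $U$ has value $v$, so $V$ has value $(v+i)/c\in(0,1)$. This number determines $v$ and $i$. After $h$ steps we therefore obtain $c^h=(n!)^{1-o(1)}$ distinct values of $V$. The complete $c$-ary tree of height $h$, labelled with these values, gives a model.
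\end{pf}

\section{Undecidability Caused by Graded Inclusions}
\label{sec:main}

We first define a family of t-norms, indexed by labellings of a fixed graph. We then show that acyclic KBs can read the labels along closed walks, and that unfoldable KBs cannot. The main theorem follows by a choice of labels.

Fix an integer $L>40$. \emph{Throughout this section the truth interval is identified with $[-L,L]$ by the increasing affine bijection}, and the degrees in KBs are written on this scale. We put $\zero=-L$ and $\one=L$. The involutive negation becomes $z\mapsto-z$. A \emph{cell} is an interval $(l,l+1]$ with $l$ an integer.

\paragraph{\textsc{The t-norms}}
Let $\Gamma$ be the bipartite graph formed by the two cycles
\[
x_1\,y_0\,x_2\,y_1\,x_3\,y_2\,x_4\,y_3\,x_5\,y_4\,x_1
\quad\text{and}\quad
x_1\,y_5\,x_6\,y_6\,x_7\,y_7\,x_8\,y_8\,x_9\,y_9\,x_1 .
\]
They have length $10$ and share only $x_1$. Number the edges as $e_k=\{x_{i_k},y_{j_k}\}$, for $1\leq k\leq20$, by decreasing $i_k$ and, for equal $i_k$, by increasing $j_k$. Thus $e_{17},e_{18},e_{19},e_{20}$ join $x_1$ to $y_0,y_4,y_5,y_9$, respectively. To $y_j$, $e_k$ and $x_i$ we assign the cells
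\[
Y_j=(j,j+1],\qquad M_k=(10+k,11+k],\qquad X_i=(30+i,31+i].
\]
The three kinds of cells fill $(0,10]$, $(11,31]$ and $(31,40]$, respectively.

A \emph{labelling} is a tuple $\lambda=(\lambda_1,\dots,\lambda_{20})$ of increasing homeomorphisms of the real interval $[0,1]$. It determines a commutative operation $\otimes=\otimes_\lambda$ on $[-L,L]$. If $p$ or $q$ lies outside $[-40,40]$, put $p\otimes q=\min\{p,q\}$. For $-40\leq p\leq q\leq40$, put
\begin{equation}
\label{eq:tnorm}
p\otimes q=
\begin{cases}
k-40 & \text{if } p\in M_k,\ q\in X_i,\ i<i_k,\\
j_k+\lambda_k(q-30-i) & \text{if } p\in M_k,\ q\in X_i,\ i=i_k,\\
11 & \text{if } p\in M_k,\ q\in X_i,\ i>i_k,\\
11 & \text{if } p>31,\\
-40 & \text{otherwise.}
\end{cases}
\end{equation}
This is an ordinal sum with one t-subnorm summand in the sense of~\cite{Jenei}. We verify its properties directly.

\begin{lemma}
For every labelling $\lambda$, the operation $\otimes_\lambda$ is a left-continuous t-norm. Its residual negation sends $\zero$ to $\one$ and every other degree to $\zero$.
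\end{lemma}

\begin{pf}
Fix one argument in $[-40,40]$ and let the other increase through $[-40,40]$.
\begin{itemize}
\item If the fixed argument is at most $11$, the product is always $-40$.
\item If it is in $M_k$, the product is $-40$, then $k-40$, then runs through $Y_{j_k}$, and is then $11$.
\item If it is in $X_i$, the product is $-40$, then $k-40$ on the cells $M_k$ with $i_k>i$, then a point of $Y_{j_k}$ on the cells $M_k$ with $i_k=i$, and then $11$.
\end{itemize}
Some stages may be absent. By the numbering of the edges, the product is non-decreasing in each case. Also $-40\leq p\otimes q\leq\min\{p,q,11\}$ on $[-40,40]^2$. Hence $\otimes$ is non-decreasing on all of $[-L,L]^2$, and its unit is $\one$.

A product of three elements of $[-40,40]$ is $-40$ under either bracketing. If some factor is below $-40$, both bracketings give the least factor. In the remaining cases, associativity holds because elements above $40$ act as units on $[-40,40]$ and by the minimum among themselves.

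With one argument fixed, $\otimes$ is continuous on each cell, so it is left-continuous. Finally, $p\otimes q=\zero$ only if $p=\zero$ or $q=\zero$.
\end{pf}

Let $\alpha_k=11+k$ be the largest element of $M_k$. Multiplication and residuation by $\alpha_k$ move a value along the edge $e_k$, in opposite directions. Indeed, for $0<u<1$,
\begin{equation}
\label{eq:move}
\begin{aligned}
\alpha_k\otimes(30+i_k+u)&=j_k+\lambda_k(u),\\
\alpha_k\impf(j_k+u)&=30+i_k+\lambda_k^{-1}(u).
\end{aligned}
\end{equation}

\paragraph{\textsc{What acyclic KBs can express}}
Let $\pi$ be a closed walk in $\Gamma$ starting at $x_1$, with edges $e_{k_1},\dots,e_{k_{2m}}$. Put
\[
\lambda_\pi=\lambda_{k_{2m}}^{-1}\circ\lambda_{k_{2m-1}}\circ\dots\circ\lambda_{k_2}^{-1}\circ\lambda_{k_1}.
\]
Let $\beta_k=\alpha_k\otimes32$. This is $k-40$ for $k\leq16$ and $j_k+1$ for $k\geq17$, whatever the labelling. Let $\KB_\pi$ be the following acyclic KB, which does not depend on $\lambda$.
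\begin{enumerate}
\item[(K1)] $\ax{A_0\sqsubseteq B\geq\alpha_{17}}$
\item[(K2)] $\ax{A_l\sqsubseteq E_{k_{2l-1}}\sqcap A_{l-1}\geq\alpha_{k_{2l}}}$, for $1\leq l\leq m$
\item[(K3)] $\ax{a:\exists R.\top\leq32}$
\item[(K4)] $\ax{a:\forall R.B=27}$
\item[(K5)] $\ax{a:\exists R.E_k\leq\beta_k}$, for $1\leq k\leq20$
\item[(K6)] $\ax{a:\forall R.A_m\geq\one}$
\end{enumerate}

\begin{proposition}
\label{prop:walk}
Let $\lambda$ be a labelling in which $\lambda_{17}$ is the identity. Under $\otimes_\lambda$ the following are equivalent:
\begin{enumerate}
\item $\KB_\pi$ is satisfiable;
\item $\KB_\pi$ has a model with two elements;
\item $\lambda_\pi(u)>u$ for some $u\in(0,1)$.
\end{enumerate}
\end{proposition}

\begin{pf}
For $u\in(0,1)$ define
\[
z_0(u)=(\alpha_{17}\impf u),\qquad
z_l(u)=\bigl(\alpha_{k_{2l}}\impf(\alpha_{k_{2l-1}}\otimes z_{l-1}(u))\bigr).
\]
By~\eqref{eq:move}, $z_0(u)=31+u$ and $z_m(u)=31+\lambda_\pi(u)$.

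Assume the third condition. Take the domain $\{a,d\}$, let $R(a,d)$ be $r=31+\lambda_\pi(u)$, and let all other role degrees be $\zero$. At both elements give $B$, $E_k$ and $A_l$ the values $u$, $\alpha_k$ and $z_l(u)$. Then (K1), (K2) and (K6) hold by construction, and (K3) and (K5) hold because $r\leq32$. For $w\leq27$ we have $r\otimes w\leq-24<u$, while for $w>27$ we have $r\otimes w\geq\lambda_\pi(u)>u$. So $(r\impf u)=27$, which is (K4).

The second condition trivially implies the first. Finally, let $\I$ be any model. By (K4) there is an element $d$ such that, with $r=R^\I(a^\I,d)$, we have $27\leq(r\impf B^\I(d))<28$. This means that
\[
r\otimes27\leq B^\I(d)<r\otimes28 .
\]
The two products are equal when $r\leq31$, and $r\leq32$ by (K3). Hence $r=31+\rho$ with $0<\rho\leq1$, and $B^\I(d)<r\otimes28=\rho$. Choose $u\in(0,\rho)$ with $B^\I(d)\leq u$.

Next we show that $E_k^\I(d)\leq\alpha_k$. On the cell immediately above $M_k$, the product with $r$ equals $k-39$ if $k\leq15$, lies in $Y_{j_{k+1}}$ if $16\leq k\leq19$, and equals $11$ if $k=20$. In each case it exceeds $\beta_k$. So $E_k^\I(d)>\alpha_k$ would contradict (K5).

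Now (K1), (K2) and monotonicity give $A_l^\I(d)\leq z_l(u)$ for all $l$. By (K6),
\[
31+\rho=r\leq A_m^\I(d)\leq31+\lambda_\pi(u),
\]
and therefore $u<\rho\leq\lambda_\pi(u)$.
\end{pf}

\paragraph{\textsc{What unfoldable KBs cannot express}}
Fix a closed interval $J\subset(0,1)$. Two labellings $\lambda,\lambda'$ are \emph{$J$-close} if, for every $k$, both $\lambda_k$ and $\lambda'_k$ map $J$ onto itself and they agree outside $J$. Fix two such labellings, and write $\otimes,\impf$ and $\otimes',\impf'$ for their operations.

For a vertex $v$, let $\ell(v)$ be the left endpoint of its cell. The \emph{windows} of $v$ are the intervals $\ell(v)+J$ and $-(\ell(v)+J)$. The windows are finitely many disjoint closed intervals. Each lies in the interior of a cell within $(-40,40]$, and none meets a cell $M_k$. A degree is \emph{plain} if it is in no window. From the definition of the t-norms we see that
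\begin{equation}
\label{eq:plain}
\text{if $p$ and $q$ are plain, then $p\otimes q=p\otimes'q$ and this degree is plain.}
\end{equation}

A \emph{focus} is either the empty set or the set of vertices at distance at most $2$ from some $x_i$, called its \emph{centre}. We need two facts.
\begin{description}
\item[F1:] A focus that contains $y_j$ contains the neighbours of $y_j$.
\item[F2:] A nonempty focus induces a tree, and the intersection of two foci is empty or connected.
\end{description}
The first holds because $\Gamma$ is bipartite. For the second, note that two vertices of a focus are joined inside it by a path of length at most $4$, and that $\Gamma$ has no cycle of length less than $10$. So a focus contains no cycle, and the paths joining two vertices in two different foci coincide.

A \emph{chart} is a family $\varphi=(\varphi_v)_{v\in U}$, where $U$ is a focus, each $\varphi_v$ is an increasing homeomorphism of $[0,1]$ equal to the identity outside $J$, and
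\begin{equation}
\label{eq:chart}
\varphi_{y_{j_k}}\circ\lambda_k=\lambda'_k\circ\varphi_{x_{i_k}}\qquad\text{whenever }e_k\subseteq U.
\end{equation}
Thus a chart turns $\lambda$ into $\lambda'$ on a subtree. This is the operation known as switching in the theory of gain graphs~\cite{Zaslavsky}.

A chart defines an increasing homeomorphism $\hat\varphi$ of $[-L,L]$. It sends $\pm(\ell(v)+u)$ to $\pm(\ell(v)+\varphi_v(u))$ for $v\in U$ and $u\in J$, and it fixes all other points. The windows of the vertices outside $U$ are \emph{hidden}, and a degree is \emph{visible} if it is in no hidden window. Define
\[
z\approx_\varphi z'\quad\text{iff}\quad z'=\hat\varphi(z),\text{ or $z$ and $z'$ lie in the same hidden window.}
\]
This relation has the following properties.
\begin{description}
\item[P1:] If $z\approx_\varphi z'$, then $z=z'$ is plain, or $z$ and $z'$ lie in the same window.
\item[P2:] If $p$ is visible and $z\approx_\varphi z'$, then $p\leq z$ iff $\hat\varphi(p)\leq z'$.
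\item[P3:] If $z_i\approx_\varphi z'_i$ for all $i$ in a nonempty set, then $\sup_i z_i\approx_\varphi\sup_i z'_i$ and $\inf_i z_i\approx_\varphi\inf_i z'_i$.
\end{description}
P1 is immediate, and P2 holds because $p$ and $\hat\varphi(p)$ lie on the same side of each hidden window. For P3, take a continuous non-decreasing function $\kappa$ on $[-L,L]$ that identifies two distinct points exactly when they lie in the same hidden window. Then $z\approx_\varphi z'$ iff $\kappa(\hat\varphi(z))=\kappa(z')$, and both $\kappa$ and $\hat\varphi$ preserve nonempty suprema and infima.

\begin{lemma}
\label{lem:conn}
If $p\approx_\varphi p'$ and $q\approx_\varphi q'$, then $p\otimes q\approx_\varphi p'\otimes'q'$. The corresponding statements hold for the t-conorms and for both negations.
\end{lemma}

\begin{pf}
If $p$ or $q$ is outside $[-40,40]$, both products are minima and P3 applies. Otherwise, by P1, the same clause of~\eqref{eq:tnorm} computes both products. They are then the same integer, unless (up to symmetry) $p=p'\in M_k$ and $q,q'\in X_{i_k}$.

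In that case, if $q$ is plain we use~\eqref{eq:plain}. If not, both products lie in the window $j_k+J$, which suffices when this window is hidden. When it is not hidden, F1 gives $e_k\subseteq U$. Then $q'=\hat\varphi(q)$, and~\eqref{eq:chart} gives $p'\otimes'q'=\hat\varphi(p\otimes q)$.

The relation $\approx_\varphi$ is invariant under change of sign, which settles the involutive negation and the t-conorms. For the residual negation, note that $p=\zero$ iff $p'=\zero$.
\end{pf}

The lemma does not extend to the residuum, which can compare two degrees in a hidden window. But the residuum only enters a concept through a role edge, and there we are free to choose a new chart for the successor. This is the key step.

\begin{lemma}
\label{lem:edge}
Let $\varphi$ be a chart and $r$ a degree.
\begin{enumerate}
\item There are a chart $\psi$ and a degree $r'$ such that, whenever $z\approx_\psi z'$,
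\[
r\otimes z\approx_\varphi r'\otimes'z'\qquad\text{and}\qquad(r\impf z)\approx_\varphi(r'\impf'z').
\]
\item If $\varphi$ is the empty chart and $r$ is plain, one can take $\psi=\varphi$ and $r'=r$.
\end{enumerate}
\end{lemma}

\begin{pf}
We start with the first item. If $|r|>40$, take $\psi=\varphi$ and $r'=r$. For both t-norms, the product of $r$ and $z$ is $\min\{r,z\}$, and the residuum is $\one$ if $r\leq z$ and $z$ otherwise. So P2 and P3 suffice.

Let $|r|\leq40$. Choose a centre $c$ as follows: $c=x_{i_k}$ if $r\in M_k$; $c=x_i$ if $|r|\in X_i$; $c$ is a neighbour of $y_j$ if $|r|\in Y_j$; and $c=x_1$ in all other cases. Let $V$ be the focus with centre $c$, and let $U$ be the focus of $\varphi$.

If $U\cap V\neq\emptyset$, pick $v_0\in U\cap V$ and put $\psi_{v_0}=\varphi_{v_0}$. Otherwise pick any $v_0\in V$ and let $\psi_{v_0}$ be the identity. As $V$ induces a tree, the equations~\eqref{eq:chart} extend this choice uniquely to a family $(\psi_v)_{v\in V}$. Each $\psi_v$ is the identity outside $J$ because the labellings are $J$-close, so $\psi$ is a chart. By F2, $\psi_v=\varphi_v$ for all $v\in U\cap V$. It follows that
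\begin{equation}
\label{eq:overlap}
p\approx_\varphi\hat\psi(p)\qquad\text{for every $\psi$-visible }p.
\end{equation}
Indeed, this is clear for plain $p$. Otherwise $p$ is in a window of some $v\in V$. Then either $v\in U$ and $\hat\psi(p)=\hat\varphi(p)$, or this window is hidden for $\varphi$.

Put $r'=\hat\psi(r)$. The choice of $c$ ensures the following, where ``visible'' and ``hidden'' refer to $\psi$.
\begin{enumerate}
\item[(a)] The degree $r$ is visible, and so is $r\otimes w$ for every $w$. The product is $r$, or a degree below $-40$, or an integer, or a point in the cell of a neighbour of $c$.
\item[(b)] The degree $r\impf z$ is visible for every $z$. The map $w\mapsto r\otimes w$ is constant on every cell within $(-40,40]$, except possibly the cell of $c$. So it is constant on a neighbourhood of each hidden window, and the largest $w$ with $r\otimes w\leq z$ cannot be in such a window.
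\end{enumerate}
Let $z\approx_\psi z'$. By (a) and Lemma~\ref{lem:conn}, we have $r'\otimes'z'=\hat\psi(r\otimes z)$, and likewise $r'\otimes'\hat\psi(w)=\hat\psi(r\otimes w)$ for every $w$. Hence, by (a) and P2,
\[
r\otimes w\leq z\quad\text{iff}\quad\hat\psi(r\otimes w)\leq z'\quad\text{iff}\quad r'\otimes'\hat\psi(w)\leq z'.
\]
Taking the largest such $w$ gives $(r'\impf'z')=\hat\psi(r\impf z)$. The first item now follows from (a), (b) and~\eqref{eq:overlap}.

For the second item, Lemma~\ref{lem:conn} handles the products. For every plain $w$, \eqref{eq:plain} and P2 give $r\otimes w\leq z$ iff $r\otimes'w\leq z'$. So the same plain degrees lie at or below $r\impf z$ and $r\impf'z'$. If these two residua are distinct, call them $p<q$. Then $(p,q]$ contains no plain degree, so $[p,q]$ lies in a single window. All windows are hidden for the empty chart, and we are done.
\end{pf}

\begin{proposition}
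\label{prop:transfer}
Let $\lambda$ and $\lambda'$ be $J$-close, and let $\KB$ be an unfoldable KB whose ABox degrees are all plain. Then $\KB$ is satisfiable under $\otimes_\lambda$ iff it is satisfiable under $\otimes_{\lambda'}$. The same holds for finite satisfiability.
\end{proposition}

\begin{pf}
By symmetry, it is enough to turn a model $\I$ under $\otimes$ into a model $\I'$ under $\otimes'$. The domain of $\I'$ consists of the sequences $\sigma=aR_1d_1\cdots R_hd_h$ with $h\geq0$, where $a$ and the $R_i$ are names occurring in $\KB$ and $d_i\in\Delta^\I$. Let $\bar\sigma$ be $d_h$, or $a^\I$ if $h=0$. Each individual name $a$ of $\KB$ denotes the sequence $a$, which we call a \emph{root}.

We assign a chart $\varphi^\sigma$ to each $\sigma$. Roots get the empty chart. Given $\varphi^\sigma$, apply the first item of Lemma~\ref{lem:edge} to $\varphi^\sigma$ and $r=R^\I(\bar\sigma,d)$. The resulting chart is assigned to $\sigma Rd$, and the resulting degree $r'$ is $R^{\I'}(\sigma,\sigma Rd)$. For roots $a,b$, let $R^{\I'}(a,b)$ be the largest degree asserted for $(a,b):R$, if there is one. All other role degrees are $\zero$. Thus the role assertions hold.

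The concept names are interpreted in order of dependence:
\[
A^{\I'}(\sigma)=
\begin{cases}
\hat\varphi^\sigma(A^\I(\bar\sigma)) & \text{if $A$ has no axiom},\\
C^{\I'}(\sigma) & \text{if its axiom is }A\equiv C,\\
\min\{\hat\varphi^\sigma(A^\I(\bar\sigma)),\,C^{\I'}(\sigma)\} & \text{if its axiom is }\ax{A\sqsubseteq C\geq\one}.
\end{cases}
\]
Thus the TBox holds.

\begin{claim}
For all $C\in\sub(\KB)$ and all $\sigma$, we have $C^\I(\bar\sigma)\approx_{\varphi^\sigma}C^{\I'}(\sigma)$.
\end{claim}

\begin{pfclaim}
We argue by induction along the dependence order. The cases of $\top$, $\bot$ and the first two kinds of names are immediate. For the third kind, use P3 and the equality $A^\I=\min\{A^\I,C^\I\}$. The propositional constructors are covered by Lemma~\ref{lem:conn}.

The value $(\exists R.C)^\I(\bar\sigma)$ is the supremum of the terms $R^\I(\bar\sigma,d)\otimes C^\I(d)$. By the induction hypothesis and the first item of Lemma~\ref{lem:edge}, each term is related by $\approx_{\varphi^\sigma}$ to $R^{\I'}(\sigma,\sigma Rd)\otimes'C^{\I'}(\sigma Rd)$.

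If $\sigma$ is a root $a$, the supremum in $\I'$ also contains terms $\alpha\otimes'C^{\I'}(b)$ coming from role assertions. By the second item of that lemma, these are related to the terms $\alpha\otimes C^\I(b^\I)$. Adding the latter does not change the supremum in $\I$, since $\alpha\leq R^\I(a^\I,b^\I)$. All remaining terms in $\I'$ are $\zero$, so P3 gives the result. The case of $\forall R.C$ is the same, with residua, infima and $\one$.
\end{pfclaim}

By the claim and P1, the degrees $C^\I(a^\I)$ and $C^{\I'}(a)$ compare in the same way with every plain degree. So the concept assertions hold, and $\I'$ is a model of $\KB$.

If $\I$ is finite, every element of $\I'$ has finitely many successors of degree other than $\zero$. Then $\I'$ is witnessed, and Theorem~\ref{thm:fmp} provides a finite model.
\end{pf}

The two propositions already show that degrees cannot be removed by any rewriting, computable or not, that is valid for all piecewise linear left-continuous t-norms. Here \emph{piecewise linear} means that the graph is a finite Boolean combination of rational linear inequalities.

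\begin{corollary}
\label{cor:uniform}
There is an acyclic KB $\KB$ such that, for every unfoldable KB $\KB'$, exactly one of $\KB$ and $\KB'$ is satisfiable under some piecewise linear left-continuous t-norm.
\end{corollary}

\begin{pf}
Let $\KB=\KB_\pi$, where $\pi$ goes once round the first cycle starting with $e_{18}$. Given $\KB'$, choose a nondegenerate $J$ with rational endpoints for which its degrees are plain. Let $\lambda$ consist of identities. Obtain $\lambda'$ by changing $\lambda_{18}$ to a piecewise linear homeomorphism that is the identity outside $J$ and moves some point upwards. By Proposition~\ref{prop:walk}, $\KB$ is satisfiable under $\otimes_{\lambda'}$ but not under $\otimes_\lambda$. By Proposition~\ref{prop:transfer}, $\KB'$ is satisfiable under both or under neither.
\end{pf}

\paragraph{\textsc{The counterexample}}
We now choose a single labelling whose closed walks encode an undecidable set. The encoding accumulates at an irrational point, so that the degrees of any given KB stay away from all but a finite part of it. The use of conjugates with disjoint supports is a familiar device from group theory (cf.~\cite{NN}).

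\begin{theorem}
\label{thm:main}
For every $\varepsilon>0$ there is a left-continuous t-norm on $[0,1]$ with the following properties.
\begin{enumerate}
\item It maps rationals to rationals, is computable on them in polynomial time, and equals the minimum outside $[\frac12-\varepsilon,\frac12+\varepsilon]^2$.
\item Satisfiability of unfoldable KBs is decidable. Their satisfiability in a finite model, or equivalently in a witnessed model, is in \textsc{NExpTime}.
\item Satisfiability of acyclic KBs is undecidable, over arbitrary, witnessed or finite models. This holds already with one individual name, one role name, assertions of quantifier depth one, and a TBox built only from concept names and $\sqcap$.
\end{enumerate}
\end{theorem}

\begin{pf}
Take $L>\max\{40,20/\varepsilon\}$. Let $H$ be a recursively enumerable, undecidable set of positive integers. Fix a function $\nu$ on the positive integers such that $0\leq\nu(s)\leq s$, the value $\nu(s)$ is computable in time polynomial in $s$, and the nonzero values of $\nu$ are exactly the members of $H$. For example, decode $s$ as a pair $(n,h)$ with $n,h\leq s$, and return $n$ if a fixed machine for $H$ accepts $n$ within $h$ steps, and $0$ otherwise.

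Let $\xi=1/\sqrt2$ and $\xi_s=2^{-s}(\lfloor2^s\xi\rfloor-1)$. Then $0=\xi_1<\xi_2<\cdots$ and $\xi_s<\xi<\xi_s+2^{1-s}$. For a fraction $p/q\in[0,1]$ we have
\begin{equation}
\label{eq:liouville}
|p/q-\xi|=\frac{|2p^2-q^2|}{2q^2(p/q+\xi)}\geq\frac1{4q^2}.
\end{equation}

We define increasing homeomorphisms $f,g$ of $[0,1]$ that preserve every \emph{block} $[\xi_s,\xi_{s+1}]$. Both are the identity on $[\xi,1]$ and on the blocks with $\nu(s)=0$. If $\nu(s)=n>0$, identify the block affinely with $[0,n+3]$. In these coordinates:
\begin{itemize}
\item $f$ interpolates linearly between the points $(0,0)$, $(1,2)$, $(n+1,n+2)$ and $(n+3,n+3)$;
\item $g$ is the identity outside the open intervals $(1,2)$ and $(n+1,n+2)$. In each of them it has a single breakpoint, given by $g(\frac32)=\frac74$ and $g(n+\frac54)=n+\frac32$.
\end{itemize}
For $n\geq1$ put $g_n=f^ngf^{-n}$ and $w_n=(gg_n)^{-1}g_ng$, where juxtaposition is composition.

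\begin{claim}
There is $u\in(0,1)$ with $w_n(u)>u$ iff $n\in H$.
\end{claim}

\begin{pfclaim}
Consider a block with $\nu(s)=m>0$, and let $D$ be its subinterval $(1,2)$. Since $f(1)=2$, the intervals $f^j(D)$, for $j\geq0$, are pairwise disjoint. Moreover $f^m$ acts on $D$ as translation by $m$. So $g$ only moves points of $D\cup f^m(D)$, and $g_n$ only moves points of $f^n(D)\cup f^{n+m}(D)$. If $n\neq m$ these sets are disjoint, and $g$ and $g_n$ commute on the block. Hence $w_n$ is the identity when $n\notin H$.

If $n\in H$, take a block with $\nu(s)=n$ and its point $u=n+\frac54$. Then
\[
g_n(g(u))=g_n(n+\tfrac32)=n+\tfrac74,\qquad g(g_n(u))=g(n+\tfrac{11}8)=n+\tfrac{19}{12}.
\]
The first number is the larger, so $w_n(u)>u$.
\end{pfclaim}

Let $\lambda_{18}=f$ and $\lambda_{20}=g$, and let the other labels be the identity. Our t-norm is $\otimes_\lambda$.

For the first item, \eqref{eq:liouville} shows that a fraction $p/q<\xi$ lies in a block of index $O(\log q)$. So $f$ and $g$, and with them $\otimes_\lambda$, are computable in polynomial time on the rationals. On the original scale, $[-40,40]$ is the interval of radius $20/L<\varepsilon$ about $\frac12$.

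For the third item, note that going round the first cycle of $\Gamma$ gives $\lambda_\pi=f$ in one direction and $\lambda_\pi=f^{-1}$ in the other. The second cycle gives $g$ and $g^{-1}$. So from $n$ we can compute a closed walk $\pi$ with $\lambda_\pi=w_n$. By the claim and Proposition~\ref{prop:walk}, $\KB_\pi$ has a two-element model if $n\in H$, and has no model otherwise.

It remains to prove the second item. Let $\KB$ be unfoldable, and let $q$ bound the denominators of its degrees. Choose the least $N$ with $2^{1-N}<1/(4q^2)$, and put $J=[\xi_N,\xi_N+2^{1-N}]\subset(0,1)$. By~\eqref{eq:liouville}, $J$ contains no fraction with denominator at most $q$. Hence all degrees of $\KB$ are plain.

Obtain $\lambda'$ from $\lambda$ by changing $f$ and $g$ to the identity on $[\xi_N,1]$. Since $f$ and $g$ fix $\xi_N$ and every point from $\xi$ onwards, the two labellings are $J$-close. By Proposition~\ref{prop:transfer} we may decide $\KB$ under $\otimes_{\lambda'}$ instead of $\otimes_\lambda$. The maps $\lambda'_k$ have $O(N)$ rational linear pieces, computable in time polynomial in $N$. So $\otimes_{\lambda'}$ is semialgebraic, with a definition computable from $\KB$, and Theorem~\ref{thm:fmp} decides satisfiability.

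For the complexity bound, note that $N$ is at most linear in the size of $\KB$. The graph of $\otimes_{\lambda'}$ is therefore a Boolean combination of linear inequalities computable in polynomial time. The same holds for its residuum, because on each of the finitely many cells the map $w\mapsto r\otimes_{\lambda'}w$ is constant, or is $\min\{r,w\}$, or is a translate of some $\lambda'_k$. Guess a domain within the bound of Theorem~\ref{thm:fmp}, and an interpretation of the individual names. Introduce a real variable for each role degree and for each value of a subconcept. Being a model is then a Boolean combination of linear inequalities of exponential size. Solvability of such combinations is in NP, by guessing which inequalities hold and applying linear programming.
\end{pf}

\begin{corollary}
\label{cor:noalg}
Under the t-norms of Theorem~\ref{thm:main}, no algorithm converts acyclic KBs into equisatisfiable unfoldable KBs, or into equisatisfiable ABoxes. The same holds for finite and for witnessed satisfiability.
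\end{corollary}

\section{Discussion}
\label{sec:discussion}

In~\cite{BBS}, TBox elimination, the FMP and decidability of acyclic KBs are obtained together. For left-continuous t-norms they come apart.

\begin{itemize}
\item The FMP relative to witnessed models always holds (Theorem~\ref{thm:fmp}). This is the property whose failure led~\cite{BBS} to question the published algorithms, so that objection does not apply to acyclic KBs. We have not re-examined the individual rules of~\cite{BS09}.

\item The conjecture cannot hold in the sense of providing a decision procedure for every left-continuous t-norm, even if the t-norm is computable in polynomial time on the rationals and its unfoldable KBs are decidable. A calculus may correctly reduce an acyclic KB to a finite system of constraints. Under the t-norms of Theorem~\ref{thm:main}, however, solvability of the resulting systems is undecidable.

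\item The conversion of~\cite[Lemma~4.1]{BBS} has no analogue for these t-norms (Corollary~\ref{cor:noalg}), and none that works for all piecewise linear left-continuous t-norms at once (Corollary~\ref{cor:uniform}).

\item Decidability does extend to all semialgebraic left-continuous t-norms. This includes the Product and G\"odel families with their t-conorms, over arbitrary as well as witnessed models. For earlier decidability results on non-witnessed Product semantics, without the t-conorm and without TBoxes, see~\cite{CEB,Vidal}. It also shows that a t-norm as in Theorem~\ref{thm:main} cannot be semialgebraic.
\end{itemize}

Our separation relies on the language having no implication constructor. With one, the walk in $\KB_\pi$ could be written as a single concept and tested in an ABox.

Two questions remain open. The first is whether some \emph{continuous} t-norm separates acyclic from unfoldable KBs in the same way. The second concerns the step from unfoldable KBs to ABoxes, which \cite[Lemma~4.3]{BBS} establishes for continuous t-norms. We do not know whether some left-continuous t-norm makes ABoxes decidable and unfoldable KBs undecidable.

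\end{document}
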